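\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Intr}{\operatorname{int}(\mathbb{R}^k_+)}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The averaged fixed point iteration of any nonexpansive mapping converges geometrically at a polynomial rate for most parameters: consequences for wireless systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that an arbitrary nonexpansive mapping on an arbitrary $k$-dimensional normed space satisfies, with high probability after a random translation, a linear error bound whose constant is polynomial in $k$. The only assumption is that the translated mappings have fixed points in a common ball. As a result, the averaged fixed point iteration reaches any accuracy $\eta$ in a number of steps that is polynomial in the dimension and linear in $\ln(1/\eta)$. We also show that, for monotonic mappings, it suffices to vary one scalar load, no averaging is needed, and the best possible convergence factor can be determined exactly. In particular, the fixed point iteration of every standard interference mapping converges geometrically at almost every feasible load. These results explain the geometric convergence of power control, max-min fairness, and load estimation algorithms without any appeal to concavity or smoothness.
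\end{abstract}

\section{Introduction}

Fixed point iterations are the basic computational tool in power control \cite{yates,sung}, max-min fair resource allocation \cite{nuzman}, and load estimation \cite{siomina}. Their convergence has a common cause: in logarithmic coordinates, standard interference mappings and their relatives are nonexpansive with respect to (w.r.t.) a suitable non-Euclidean norm \cite{lemmens}.

Nonexpansiveness does not guarantee geometric convergence. The iteration of the standard interference mapping $f(x)=4/(1+e^{2-x})$ converges sublinearly \cite[Example~2]{fey}, and the general guarantee for averaged iterations is a residual of order $n^{-1/2}$ after $n$ steps \cite{baillon,csv}. Piotrowski and Cavalcante \cite{pc} pointed out that such slow convergence is rarely observed. They proposed concavity as an explanation, and they proved geometric convergence for all continuous positive concave mappings with a fixed point. They also noted how little is known about which standard interference mappings behave in this way, and about computable bounds on the rate.

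Other results of this kind also rely on structure. They cover minima of finitely many affine mappings \cite{huang}, contractive interference functions \cite{fey}, mappings with a contracting semiderivative at the fixed point \cite{agn}, and piecewise affine or certain analytic mappings \cite{lins}. In broad settings, linear convergence is known to require an error bound \cite{luke}, but such a bound is hard to verify for a given model.

In this study we give an explanation that needs no structure. If the mapping $f$ above is multiplied by any positive $t\neq1$, then its iteration converges geometrically. Multiplying coordinates by constants, such as signal-to-interference-noise ratio (SINR) targets or traffic demands, is a translation in logarithmic coordinates. We therefore ask, in the spirit of smoothed analysis \cite{spielman}, how fast the iteration converges for most translations of an arbitrary nonexpansive mapping.

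Qualitative statements are within reach of classical tools. In Euclidean spaces, they follow from the almost everywhere differentiability of maximal monotone operators \cite{mignot,rockafellar}, and in other norms one can use Sard's theorem for Lipschitz mappings. These arguments bound neither the convergence factor nor the time needed to enter the geometric regime. Polynomial smoothed bounds are known for deterministic discounted and mean-payoff games \cite{loff,loff2}, whereas the homotopy bound in \cite{attias} for general smooth mappings is exponential in the dimension. In the worst case, fixed points of contractions in the maximum norm can be found with polynomially many evaluations \cite{cly}, but that method is not computationally efficient. To our knowledge, no polynomial smoothed bound was available for general nonexpansive mappings. Our contributions are the following:

\begin{enumerate}
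\item Let $F$ be nonexpansive w.r.t.\ any norm on $\R^k$, and suppose that $F+b$ has a fixed point of norm at most $R$ whenever $\|b\|\le\sigma$. Our main result (Proposition~\ref{p.main}) shows that, for all but a fraction $\delta$ of these $b$, the distance to the fixed point is at most
\[
\lambda=O\big(k^7\ln(2k)\,R/(\sigma\delta)\big)
\]
times the residual, throughout the ball of radius $3R$. The averaged iteration then halves its error every $O(\lambda^2)$ steps, starting from the first step (Proposition~\ref{p.km}). The dependence of $\lambda$ on $R/(\sigma\delta)$ is optimal, and a factor $k$ is unavoidable (Example~\ref{e.lower}).

\item For positive monotonic mappings, which need not be nonexpansive or continuous, we prove a sharp bound for the plain iteration started at zero when only a scalar load is varied (Proposition~\ref{p.mono} and Example~\ref{e.sharp}).

\item We characterize the standard interference mappings whose fixed point is exponentially stable, and we determine the local halving time up to a constant factor (Proposition~\ref{p.si}). The condition holds at almost every feasible load, and this is the best possible statement (Example~\ref{e.null}).

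\item We apply the results to three problems in wireless networks (Sect.~\ref{s.app}).
\end{enumerate}

The results from analysis that are used in the proofs are stated in the Appendix.

\section{Preliminaries}

Let $\|\cdot\|$ be a norm on $\R^k$. We use the same symbol for the induced operator norm. The closed ball with center $c$ and radius $r>0$ is $B(c,r)$, and $B_r=B(0,r)$. We write $|E|$ for the Lebesgue measure of a set $E$, and $\avg_E g=|E|^{-1}\int_E g$.

A mapping $F\colon\R^k\to\R^k$ is \emph{nonexpansive} if $\|F(y)-F(y')\|\le\|y-y'\|$ for all $y,y'$. For $b\in\R^k$ we set $F_b(y)=F(y)+b$. The \emph{averaged iteration} of $F_b$ is
\begin{equation}\label{eq.km}
y_{n+1}=\tfrac12\big(y_n+F_b(y_n)\big),\quad n\ge0.
\end{equation}
A sequence converges \emph{geometrically} if its distance to the limit is $O(c^n)$ for some $c<1$.

\begin{assumption}\label{a.main}
The mapping $F\colon\R^k\to\R^k$ is nonexpansive, and $R,\sigma>0$ are such that $F_b$ has a fixed point in $B_R$ for every $b\in B_\sigma$.
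\end{assumption}

A change of origin allows $B_R$ to have any center. If the range of $F$ lies in $B_{R_0}$, then Brouwer's theorem shows that the assumption holds for every $\sigma$ with $R=R_0+\sigma$.

We denote by $x[i]$ the $i$th coordinate of $x$, by $\one$ the vector of ones, and by $\le$ and $\ll$ the weak and strict coordinatewise inequalities. Logarithms, exponentials, square roots, and products of vectors are taken coordinatewise. Thompson's metric on $\Intr$ is $d_T(x,x')=\|\ln x-\ln x'\|_\infty$. Since the exponential is Lipschitz on bounded sets, geometric convergence in $d_T$ implies geometric convergence in every norm.

\begin{definition}
A mapping $f\colon\R^k_+\to\Intr$ is \emph{monotonic} if $x\le x'$ implies $f(x)\le f(x')$. It is a \emph{standard interference (SI) mapping} if, in addition, $f(\theta x)\ll\theta f(x)$ for all $x$ and all $\theta>1$. A \emph{load} $t>0$ is \emph{feasible} if $tf(x)\le x$ for some $x\in\R^k_+$.
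\end{definition}

\begin{fact}[\cite{tarski}]\label{f.tarski}
If $f$ is monotonic and $t$ is feasible, then $\{x\mid tf(x)\le x\}$ has a least element $x^\star(t)$, which is a fixed point of $tf$. In particular, $x^\star(t)$ is nondecreasing in $t$.
\end{fact}

\begin{fact}[\cite{yates,lemmens}]\label{f.yates}
Let $f$ be an SI mapping. Then $\ln\circ f\circ\exp$ is nonexpansive w.r.t.\ $\|\cdot\|_\infty$. If $t$ is feasible, then the iteration $x_{n+1}=tf(x_n)$ converges to $x^\star(t)$ from every starting point.
\end{fact}

The feasible loads of an SI mapping form an open interval, because $tf(2x^\star(t))\ll2x^\star(t)$.

\section{Convergence of fixed point iterations for most parameters}

Our first objective is to show that, for most $b$, every approximate fixed point of $F_b$ is close to an exact one. In Sect.~\ref{s.mean} we bound the mean size of the derivative of the fixed point w.r.t.\ $b$. An error bound, however, concerns the \emph{worst} direction at every scale, and the bad directions may occupy an exponentially small part of a ball. Sect.~\ref{s.eb} overcomes this difficulty at a polynomial cost, and Sect.~\ref{s.km} deduces the convergence rate. Sects.~\ref{s.mono} and \ref{s.si} treat monotonic mappings by separate arguments.

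\subsection{Mean sensitivity of the fixed point}\label{s.mean}

Let Assumption~\ref{a.main} hold. Since fixed points need not be unique, we first regularize the problem. Fix $\epsilon>0$ and define $A(y)=(1+\epsilon)y-F(y)$. The triangle inequality gives, for all $\tau\ge0$,
\begin{equation}\label{eq.acc}
\|A(y)+\tau y-A(y')-\tau y'\|\ge(\epsilon+\tau)\|y-y'\|.
\end{equation}
The solutions of $A(y)=b$ are the fixed points of the contraction $F_b/(1+\epsilon)$. Hence $A$ has an inverse $S\colon\R^k\to\R^k$, which is Lipschitz by (\ref{eq.acc}). If $y\in B_R$ is a fixed point of $F_b$, then $A(y)-b=\epsilon y$, so (\ref{eq.acc}) gives $\|y-S(b)\|\le\|y\|$. Therefore
\begin{equation}\label{eq.range}
S(B_\sigma)\subseteq B_{2R}.
\end{equation}
All the estimates below are independent of $\epsilon$. The first one bounds an operator norm by a determinant.

\begin{lemma}\label{l.det}
Let $D\in\R^{k\times k}$ satisfy $\|D\|\le1$, and let $G=((1+\epsilon)I-D)^{-1}$. Then, for every $\tau>0$,
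\[
\|G\|\le\frac{2k^2}{\tau}\det(I+\tau G).
\]
\end{lemma}
\begin{proof}
The eigenvalues of $D$ lie in the closed unit disk, so the eigenvalues $g_1,\dots,g_k$ of $G$ have positive real parts. Since $G$ is real, $q(z)=\det(I+zG)=\prod_j|1+zg_j|$ for $z\ge0$. Thus $q$ is positive and nondecreasing on $[0,\infty)$.

Choose a unit vector $v$ and a linear functional $\phi$ of norm one with $\phi(Gv)=\|G\|$, and set
\[
P(z)=q(z)\,\phi\big(zG(I+zG)^{-1}v\big).
\]
By Cramer's rule, $P$ is a real polynomial of degree at most $k$, and $P'(0)=\|G\|$. For $z\ge0$, the matrix
\[
zG(I+zG)^{-1}=z\big((1+\epsilon+z)I-D\big)^{-1}
\]
has norm at most $z/(\epsilon+z)\le1$. Hence $|P|\le q(\tau)$ on $[0,\tau]$, and Markov's inequality (Fact~\ref{f.markov}) completes the proof.
\end{proof}

Determinants can be integrated by comparing volumes. For monotone operators in Euclidean spaces, related area estimates appear in \cite{alberti}.

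\begin{lemma}\label{l.mean}
We have $\avg_{B_\sigma}\|S'\|\le4e\,k^3R/\sigma$.
\end{lemma}
\begin{proof}
By Fact~\ref{f.area}, for almost every $b$ the mapping $S$ is differentiable at $b$ and $F$ is differentiable at $S(b)$. For the latter claim, note that the Lipschitz mapping $A$ sends null sets to null sets. At such $b$, the chain rule shows that $S'(b)$ has the form in Lemma~\ref{l.det} with $D=F'(S(b))$.

Let $\tau=\sigma/(2kR)$ and
\[
\Psi(b)=b+\tau S(b)=A(S(b))+\tau S(b).
\]
The mapping $\Psi$ is Lipschitz, it is injective by (\ref{eq.acc}), and it sends $B_\sigma$ into $B_{(1+1/k)\sigma}$ by (\ref{eq.range}). Fact~\ref{f.area} now gives
\[
\int_{B_\sigma}\det(I+\tau S')=|\Psi(B_\sigma)|\le e\,|B_\sigma|,
\]
and the result follows from Lemma~\ref{l.det}.
\end{proof}

\subsection{From mean sensitivity to an error bound}\label{s.eb}

Let $g=\|S'\|$ on $B_\sigma$ and $g=0$ elsewhere. For $m>0$, define the open set
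\[
\Omega=\Big\{b\in\R^k\ \Big|\ \sup_{\ell>0}\avg_{B(b,\ell)}g>m\Big\}.
\]
Lemma~\ref{l.mean} and the maximal inequality of Stein and Str\"omberg (Fact~\ref{f.ss}) yield
\begin{equation}\label{eq.omega}
\frac{|\Omega|}{|B_\sigma|}\le4e\,C_0\,k^4\ln(2k)\,\frac{R}{\sigma m}.
\end{equation}
It is classical that a function is Lipschitz on a set where the maximal function of its derivative is bounded; see, e.g., \cite{hajlasz}. We need a version with a polynomial constant.

\begin{lemma}\label{l.lip}
Let $b,b'\notin\Omega$ and $d=\|b-b'\|>0$. If $B(b,(k+1)d)\subseteq B_\sigma$, then $\|S(b)-S(b')\|\le7kmd$.
\end{lemma}
\begin{proof}
Suppose that $a\notin\Omega$ and $B(a,\ell)\subseteq B_\sigma$. For almost every $h\in B_\ell$ we have $\|S(a+h)-S(a)\|\le\ell\int_0^1g(a+uh)\,du$. Averaging over $h$, we obtain
\[
\avg_{B(a,\ell)}\|S-S(a)\|\le\ell\int_0^1\avg_{B(a,u\ell)}g\ du\le m\ell.
\]
The ball $Q=B(b',kd)$ lies in $B(b,(k+1)d)$, and the ratio of their volumes is at least $1/e$. Consequently,
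\begin{align*}
\|S(b)-S(b')\|&\le\avg_Q\|S-S(b')\|+\avg_Q\|S-S(b)\|\\
&\le mkd+e\,m(k+1)d\le7kmd.\qedhere
\end{align*}
\end{proof}

The next lemma replaces the usual covering arguments, which lose a factor exponential in $k$. Its proof uses the known device of star-shaped Voronoi cells; see \cite{rehder} for the case of equal radii.

\begin{lemma}\label{l.dil}
Let $W\subseteq\R^k$ be open, and let $\theta\ge1$. Denote by $W^\theta$ the union of the balls $B(c,\theta r)$ over all $B(c,r)\subseteq W$. Then $|W^\theta|\le\theta^k|W|$.
\end{lemma}
\begin{proof}
Every closed ball in $W$ can be slightly enlarged within $W$, so the interiors of the balls $B(c,\theta r)$ also cover $W^\theta$. By exhaustion with compact sets, it suffices to bound the volume of a finite union $\bigcup_iB(c_i,\theta r_i)$.

Set $\psi_i(x)=\|x-c_i\|-\theta r_i$. Let $Z_i$ be the set of points $x$ for which $i$ is the smallest index minimizing $\psi_i(x)$. These Borel sets partition $\R^k$, and the finite union is the disjoint union of the sets $Z_i\cap B(c_i,\theta r_i)$.

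If $x\in Z_i$ moves a distance $u$ along the segment toward $c_i$, then $\psi_i$ decreases by exactly $u$, while every other $\psi_j$ decreases by at most $u$. Thus the point remains in $Z_i$. The homothety with center $c_i$ and ratio $1/\theta$ therefore sends $Z_i\cap B(c_i,\theta r_i)$ into $Z_i\cap W$. It follows that
\[
|Z_i\cap B(c_i,\theta r_i)|\le\theta^k|Z_i\cap W|,
\]
and we sum over $i$.
\end{proof}

We can now prove the main result. The idea is that a single point violating the error bound at $b$ forces a whole ball, which almost touches $b$, to lie in the small set $\Omega$.

\begin{proposition}\label{p.main}
There is an absolute constant $C\ge3$ with the following property. Let Assumption~\ref{a.main} hold for an arbitrary norm on $\R^k$, let $\delta\in(0,1)$, and set
\begin{equation}\label{eq.lambda}
\lambda=C\,k^7\ln(2k)\,\frac{R}{\sigma\delta}.
\end{equation}
If $b$ is uniformly distributed in $B_\sigma$, then, with probability at least $1-\delta$, the mapping $F_b$ has a fixed point $y_b\in B_R$ such that
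\begin{equation}\label{eq.eb}
\forall y\in B_{3R}\quad\|y-y_b\|\le\lambda\,\|y-F_b(y)\|.
\end{equation}
\end{proposition}
\begin{proof}
Fix $\epsilon>0$, and choose
\[
\tau=\frac{2(k+1)}{\lambda},\quad m=\frac{\lambda}{112k(k+1)^2},\quad\rho=10(k+1)\tau R.
\]
These choices give
\begin{equation}\label{eq.choice}
28km\tau=\frac1{\lambda\tau}=\frac1{2(k+1)}.
\end{equation}
Let $E_\epsilon$ be the closed set of all $b\in B_\sigma$ such that
\begin{equation}\label{eq.ebeps}
\forall y\in B_{3R}\quad\|y-S(b)\|\le\lambda\|A(y)-b\|.
\end{equation}
The proof has three parts.

\emph{1) A violation produces a ball in $\Omega$}: Suppose that $\|b\|\le\sigma-\rho$, $b\notin\Omega$, and $b\notin E_\epsilon$. Choose $y\in B_{3R}$ with
\[
r=\|y-S(b)\|>\lambda\|A(y)-b\|.
\]
By (\ref{eq.range}), $0<r\le5R$. Define $c=b+\tau(y-S(b))$, so that $\|c-b\|=\tau r$. We claim that
\begin{equation}\label{eq.hole}
B\big(c,\tfrac{k}{k+1}\tau r\big)\subseteq\Omega.
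\end{equation}
Assume that this ball contains a point $b'\notin\Omega$. Then $d=\|b-b'\|$ satisfies $0<d\le2\tau r$, and hence $(k+1)d\le\rho$. Lemma~\ref{l.lip} applies, so $\xi=S(b')-S(b)$ satisfies $\|\xi\|\le14km\tau r$. Applying (\ref{eq.acc}) to $y$ and $S(b')$, we find
\begin{align*}
\tau(r-\|\xi\|)&\le\tau\|y-S(b')\|\\
&\le\|A(y)+\tau y-b'-\tau S(b')\|\\
&=\|(A(y)-b)+(c-b')-\tau\xi\|\\
&<r/\lambda+\|c-b'\|+\tau\|\xi\|.
\end{align*}
In view of (\ref{eq.choice}), this implies
\[
\|c-b'\|>\tau r\Big(1-28km\tau-\frac1{\lambda\tau}\Big)=\frac{k}{k+1}\tau r,
\]
a contradiction. Thus (\ref{eq.hole}) holds, and in particular $b\in\Omega^{1+1/k}$ in the notation of Lemma~\ref{l.dil}.

\emph{2) The measure of $E_\epsilon$}: Since $\Omega\subseteq\Omega^{1+1/k}$, Part 1 shows that every $b\in B_\sigma\setminus E_\epsilon$ lies in $\Omega^{1+1/k}$ or satisfies $\|b\|>\sigma-\rho$. By Lemma~\ref{l.dil} and Bernoulli's inequality,
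\[
\frac{|B_\sigma\setminus E_\epsilon|}{|B_\sigma|}\le e\,\frac{|\Omega|}{|B_\sigma|}+\frac{k\rho}{\sigma}.
\]
We have $1/m\le448k^3/\lambda$ and $k\rho\le80k^3R/\lambda$. By (\ref{eq.omega}), the right side is therefore at most $Ck^7\ln(2k)R/(\sigma\lambda)=\delta$ if we take $C=1792e^2C_0+120$.

\emph{3) Removing the regularization}: The set of $b$ that belong to $E_{1/j}$ for infinitely many $j$ has measure at least $(1-\delta)|B_\sigma|$. Fix such a $b$. By (\ref{eq.range}), the corresponding points $S(b)$ converge along a subsequence to some $y_b$. Passing to the limit in (\ref{eq.ebeps}) gives (\ref{eq.eb}). Finally, we substitute for $y$ a fixed point of $F_b$ in $B_R$, and we conclude that this fixed point equals $y_b$.
\end{proof}

\begin{example}\label{e.lower}
Consider the maximum norm, let $\sigma\le R/2$ and $\delta\le1/4$, and set $\ell=kR/(4\sigma\delta)$. Let $F$ be $1-1/\ell$ times the coordinatewise projection onto $[-R/2,R/2]^k$. Assumption~\ref{a.main} holds. If $|b[i]|<R/(2\ell)$, then $y_b[i]=\ell b[i]$, and a small change $h$ of this coordinate produces the residual $|h|/\ell$. This happens for some $i$ with probability $1-(1-2\delta/k)^k>\delta$. Hence Proposition~\ref{p.main} is false for every $\lambda<kR/(4\sigma\delta)$.
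\end{example}

\subsection{Geometric convergence of the averaged iteration}\label{s.km}

Because (\ref{eq.eb}) holds on a ball of known size, it controls the entire run of the algorithm.

\begin{proposition}\label{p.km}
In the setting of Proposition~\ref{p.main}, let $N=\lceil21\lambda^2\rceil$. With probability at least $1-\delta$, the averaged iteration (\ref{eq.km}) satisfies
\[
\forall y_0\in B_R\quad\forall n\ge0\quad\|y_n-y_b\|\le2^{-\lfloor n/N\rfloor}\|y_0-y_b\|.
\]
\end{proposition}
\begin{proof}
Let $b$ satisfy (\ref{eq.eb}), and set $d=\|y_0-y_b\|\le2R$. We may assume $d>0$. The ball $B(y_b,d)\subseteq B_{3R}$ is invariant under $F_b$, and $\|y_n-y_b\|$ is nonincreasing. By (\ref{eq.eb}) and Fact~\ref{f.km},
\[
\|y_N-y_b\|\le\lambda\|y_N-F_b(y_N)\|\le\frac{4\lambda d}{\sqrt{\pi N}}\le\frac d2.
\]
The same argument applies with $y_N,y_{2N},\dots$ in place of $y_0$.
\end{proof}

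\begin{corollary}\label{c.ae}
Under Assumption~\ref{a.main}, for almost every $b\in B_\sigma$ the mapping $F_b$ has a unique fixed point, and (\ref{eq.km}) converges geometrically to it from every starting point.
\end{corollary}
\begin{proof}
Apply Propositions~\ref{p.main} and \ref{p.km} with $jR$ in place of $R$ and with $\delta=2^{-j}$. By the Borel--Cantelli lemma, almost every $b$ satisfies the conclusions for all large $j$.
\end{proof}

\begin{remark}
The iteration uses none of the numbers $R$, $\sigma$, and $\delta$, and it computes the exact fixed point of $F_b$ to accuracies arbitrarily far below $\sigma$. Averaging cannot be omitted, as $F(y)=-y$ shows.
\end{remark}

\begin{remark}
If $\lambda$ is known, then $O(\lambda\ln(8\lambda))$ evaluations suffice to halve the error. We may assume $\lambda\ge1$. Set $\alpha=1/(8\lambda)$ and iterate $y_{n+1}=\alpha y_0+(1-\alpha)F_b(y_n)$. The iterates stay in $B(y_b,d)$, and $\|y_{n+1}-y_n\|\le2d(1-\alpha)^n$. Hence $\|y_n-F_b(y_n)\|\le2d((1-\alpha)^n+\alpha)$. This is at most $d/(2\lambda)$ for $n\ge8\lambda\ln(8\lambda)$, at which point we restart.
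\end{remark}

\subsection{Monotonic mappings and a scalar load}\label{s.mono}

Proposition~\ref{p.main} varies $k$ parameters. For monotonic mappings, one parameter is enough, and nonexpansiveness can be dropped. We measure a set $E$ of loads by its \emph{logarithmic measure} $\int_E dt/t$, which is proportional to its size in decibels.

\begin{proposition}\label{p.mono}
Let $f\colon\R^k_+\to\Intr$ be monotonic, let $\bar t>0$ and $\bar x$ satisfy $\bar tf(\bar x)\le\bar x$, and set $V=\|\ln f(\bar x)-\ln f(0)\|_1$. For every $\delta>0$ and all $t\in(0,\bar t\,]$ outside a set of logarithmic measure at most $\delta$, the iteration $x_{n+1}=tf(x_n)$ with $x_0=0$ satisfies
\[
\forall n\ge0\quad d_T(x_{n+1},x^\star(t))\le V\Big(\frac{V}{V+\delta}\Big)^{n}.
\]
\end{proposition}
\begin{proof}
If $V=0$, then $x_1=x^\star(t)$. Assume $V>0$, and set $L=V/\delta$.

\emph{1) The exceptional loads}: This part is the rising sun lemma of F.~Riesz. For $s\le\ln\bar t$, define
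\begin{align*}
U(s)&=\|\ln f(x^\star(e^s))-\ln f(0)\|_1,\\
u(s)&=\inf_{h\ge0}\big(U(s-h)+Lh\big).
\end{align*}
Both functions are nondecreasing, $0\le u\le U\le V$, and $u$ is $L$-Lipschitz. For $s<s'\le\ln\bar t$ we have
\[
u(s')\ge\min\{u(s)+L(s'-s),\,U(s)\}.
\]
Hence $u$ has right derivative $L$ at every $s<\ln\bar t$ with $u(s)<U(s)$. Integrating $u'$ shows that $|\{u<U\}|\le V/L=\delta$. At every other $s$,
\begin{equation}\label{eq.sun}
\forall h\ge0\quad U(s)-U(s-h)\le Lh.
\end{equation}

\emph{2) Contraction of the error}: Let $s=\ln t$ satisfy (\ref{eq.sun}). By monotonicity, $x_n\le x_{n+1}\le x^\star(t)$. For $n\ge1$, set
\[
e_n=\|\ln x^\star(t)-\ln x_n\|_1,\qquad h_n=d_T(x_{n+1},x_n).
\]
Then $e_1\le V$ and $h_n\le e_n-e_{n+1}$. Moreover, $e^{s-h_n}f(x_n)\le x_n$, so Fact~\ref{f.tarski} gives $x^\star(e^{s-h_n})\le x_n$. Consequently,
\begin{align*}
e_{n+1}&=\|\ln f(x^\star(t))-\ln f(x_n)\|_1\\
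&\le U(s)-U(s-h_n)\le L(e_n-e_{n+1}).
\end{align*}
Thus $e_{n+1}\le e_nV/(V+\delta)$, and the result follows.
\end{proof}

The factor $V/(V+\delta)$ cannot be improved, even for SI mappings.

\begin{example}\label{e.sharp}
Let $c\in(0,1)$, $V>0$, and $a_i=(i-1)V(1-c)/(kc)$. With $\ln0=-\infty$, define an SI mapping by
\[
\ln f(x)[i]=\min\big\{V/k,\ c\max\{\ln x[i]-a_i,0\}\big\}.
\]
Take $\bar t=e^{a_{k+1}}$ and $\bar x=\bar te^{V/k}\one$, so that $V$ is the constant in Proposition~\ref{p.mono}. If $a_i<\ln t<a_{i+1}$, then $\ln x_n[i]$ stays for $n\ge1$ on the piece of slope $c$, so its error is multiplied by exactly $c$ at each step. These loads have logarithmic measure $V(1-c)/c$, which exceeds $\delta$ whenever $c<V/(V+\delta)$.
\end{example}

\subsection{Load sensitivity and the convergence rate}\label{s.si}

For SI mappings we can also decide what happens at a prescribed feasible load $t$. Define the \emph{load sensitivity} $K(t)$ and the local contraction factor $c_n(t)$ of $n$ steps by
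\begin{align*}
K(t)&=\limsup_{t'\to t}\frac{d_T(x^\star(t'),x^\star(t))}{|\ln(t'/t)|}\in[1,\infty],\\
c_n(t)&=\limsup_{x\to x^\star(t)}\frac{d_T((tf)^n(x),x^\star(t))}{d_T(x,x^\star(t))}\in[0,1].
\end{align*}
We call $x^\star(t)$ \emph{exponentially stable} if there are $\gamma>0$ and $c<1$ such that $d_T(x_n,x^\star(t))\le\gamma c^nd_T(x_0,x^\star(t))$ for all $n$ and all $x_0$ near $x^\star(t)$.

\begin{proposition}\label{p.si}
Let $f$ be an SI mapping, and let $t$ be feasible. Then
\begin{equation}\label{eq.two}
\forall n\ge1\quad1-\frac{n}{K(t)}\le c_n(t)\le\frac{K(t)}{n}.
\end{equation}
In particular, $x^\star(t)$ is exponentially stable if and only if $K(t)<\infty$. In that case, the least $n$ with $c_n(t)\le1/2$ lies between $K(t)/2$ and $\lceil2K(t)\rceil$.
\end{proposition}
\begin{proof}
Write $s=\ln t$, $y(r)=\ln x^\star(e^r)$, and $H_r(y)=\ln f(e^y)+r\one$. We use the maximum norm.

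\emph{1) Upper bound}: Let $\|y-y(s)\|=nh$, where $h>0$ is so small that $e^{s+h}$ is feasible. Since $f$ is an SI mapping, for all $a\ge0$ we have
\[
H_s(y(s+h)+a\one)\le y(s+h)+(a-h)\one.
\]
Starting from $y\le y(s+h)+nh\one$ and applying this inequality $n$ times, we get $H_s^n(y)\le y(s+h)$. Symmetrically, $H_s^n(y)\ge y(s-h)$. Hence
\[
\|H_s^n(y)-y(s)\|\le\max_\pm\|y(s\pm h)-y(s)\|.
\]
We divide by $nh$ and let $h\to0$.

\emph{2) Lower bound}: We may assume $c_n(t)<1$. Choose $a\in(c_n(t),1)$, let $r\neq s$ be close to $s$, and set $d=n|r-s|/(1-a)$. Then $H_s^n$ sends $B(y(s),d)$ into $B(y(s),ad)$. By nonexpansiveness, $\|H_r^n(y)-H_s^n(y)\|\le n|r-s|$ for all $y$. Thus $B(y(s),d)$ is invariant under $H_r^n$, and it contains $y(r)$ by Fact~\ref{f.yates}. We conclude that $K(t)\le n/(1-a)$, and we let $a$ decrease to $c_n(t)$.

Finally, since $H_s$ is nonexpansive, exponential stability is equivalent to $c_n(t)<1$ for some $n$. The remaining claims follow from (\ref{eq.two}).
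\end{proof}

\begin{corollary}\label{c.si}
For every SI mapping $f$ and almost every feasible load $t$, the iteration of $tf$ converges geometrically from every starting point.
\end{corollary}
\begin{proof}
The coordinates of $x^\star(\cdot)$ are nondecreasing, so they are differentiable almost everywhere by Lebesgue's theorem. At such loads $K(t)<\infty$, and we apply Proposition~\ref{p.si} and Fact~\ref{f.yates}.
\end{proof}

\begin{remark}
Concavity removes the exceptional loads. Let $f$ be concave, $x=x^\star(t)$, and $\mu=\min_if(0)[i]/f(x)[i]$. As in \cite{pc}, $f(\theta x)\le((1-\mu)\theta+\mu)f(x)$ for $\theta>1$, and the reverse inequality holds for $0<\theta<1$. At the load $t'=t\theta/((1-\mu)\theta+\mu)$, the fixed point therefore lies between $x$ and $\theta x$. Letting $\theta\to1$ gives $K(t)\le1/\mu$. Hence Proposition~\ref{p.si} contains the main result of \cite{pc}.
\end{remark}

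Without concavity, the exceptional loads can include any prescribed null set.

\begin{example}\label{e.null}
Let $Z\subset\R$ be a null set, and choose open sets $O_j\supseteq Z$ with $|O_j|\le2^{-j}$. Set
\[
U(s)=\int_{-\infty}^se^{-|r|}\,dr+\sum_{j\ge1}|O_j\cap(-\infty,s)|.
\]
This function is continuous, bounded, and strictly increasing, and $U'=+\infty$ on $Z$. Define $F\colon\R\to\R$ by $F(s+U(s))=U(s)$. Both $F(y)$ and $y-F(y)$ are strictly increasing, so $f(x)=e^{F(\ln x)}$, with $f(0)=1$, is an SI mapping. For $s\in Z$, the mapping $F+s$ is injective and has derivative one at its fixed point $s+U(s)$. At the load $e^s$, the ratio of consecutive errors therefore tends to one from every starting point other than the fixed point.
\end{example}

\section{Applications}\label{s.app}

\subsection{Power control with two-sided scalable mappings}

Opportunistic power control laws are not monotonic, since a user may reduce its power when the interference grows. They are covered by the two-sided scalable mappings of \cite{sung}, which are nonexpansive w.r.t.\ $d_T$.

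Let $f\colon\Intr\to\Intr$ be any mapping that is nonexpansive w.r.t.\ $d_T$ and satisfies $p\le f(x)\le e^{2R_0}p$ for some $p\gg0$ and all $x$. Given targets $\gamma\gg0$, we seek $x=\gamma f(x)$. The mapping $F=\ln\circ f\circ\exp$ satisfies Assumption~\ref{a.main} in the maximum norm, with center $\ln p+R_0\one$, $b=\ln\gamma$, and $R=R_0+\sigma$. Iteration (\ref{eq.km}) becomes the distributed update
\begin{equation}\label{eq.pc}
x_{n+1}=\sqrt{\gamma\,x_nf(x_n)}.
\end{equation}
Suppose that the numbers $\ln\gamma[i]$ are independent and uniform in $[-\sigma,\sigma]$, and start at $x_0=p$. By Proposition~\ref{p.km}, with probability at least $1-\delta$ the error in $d_T$ is halved every $N$ steps, where $N$ is polynomial in $k$, $R/\sigma$, and $1/\delta$.

\subsection{Weighted max-min fairness}

Let $f$ be an SI mapping with $k\ge2$, let $\|\cdot\|_a$ be a monotone norm, and let $\bar p>0$ be a power budget. The problem of maximizing $\min_ix[i]/(\gamma[i]f(x)[i])$ subject to $\|x\|_a\le\bar p$ is solved by the vector $x$ with $\|x\|_a=\bar p$ that is proportional to $\gamma f(x)$ \cite{nuzman}.

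Here the freedom to choose the norm in Proposition~\ref{p.main} is needed. On the $(k-1)$-dimensional space $\R^k/\R\one$, consider
\[
\|y\|=\max_iy[i]-\min_iy[i],\qquad F(y)=\ln f\Big(\frac{\bar p\,e^y}{\|e^y\|_a}\Big).
\]
If $\|x\|_a=\|x'\|_a$ and $\alpha x\le x'\le\beta x$ with $x\gg0$ and $\alpha>0$, then $\alpha\le1\le\beta$, and hence $\alpha f(x)\le f(x')\le\beta f(x)$. Thus $F$ is nonexpansive. Its range lies within distance $R_0$ of $\ln f(0)$, where
\[
R_0=\sup\{d_T(f(x),f(0))\mid x\in\R_+^k,\ \|x\|_a\le\bar p\}<\infty.
\]
Proposition~\ref{p.km} and Corollary~\ref{c.ae} apply with $b=\ln\gamma$ and $R=R_0+\sigma$. Therefore the update (\ref{eq.pc}), rescaled at each step to meet the budget, converges geometrically for almost all weights, and with a polynomial halving time for most weights in $B_\sigma$.

\subsection{Load estimation with arbitrary rate curves}

In the load coupling model \cite{siomina}, the fractions of resources used by $k$ base stations form a fixed point of $tf$, where
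\[
f(x)[i]=\sum_{u\in\mathcal U_i}\frac{d_u}{\varphi(\mathrm{SINR}_u(x))}.
\]
Here $\mathcal U_i\neq\emptyset$ is the set of users of station $i$, $td_u>0$ is the demand of user $u$, and $\mathrm{SINR}_u$ is positive and nonincreasing in $x$. For the Shannon rate curve $\varphi$, the mapping is concave, and \cite{pc} applies. For sigmoidal or staircase curves, it need not be an SI mapping.

Proposition~\ref{p.mono} covers every positive nondecreasing $\varphi$. If $0<\varphi_{\min}\le\varphi\le\varphi_{\max}$, then all loads are feasible and $V\le k\ln(\varphi_{\max}/\varphi_{\min})$. Outside a set of traffic levels of logarithmic measure $\delta$, the least fixed point is computed to accuracy $\eta<V$ in at most $2+(1+V/\delta)\ln(V/\eta)$ iterations.

\section{Summary and final remarks}

Earlier explanations for the geometric convergence of fixed point iterations in wireless systems relied on special properties of the mappings. We have shown that geometric convergence of the averaged iteration, with a polynomial halving time, is the typical behavior of all nonexpansive mappings in all finite-dimensional normed spaces, provided that the perturbed problems have solutions in a common ball. For monotonic mappings we have obtained a sharp bound with a single parameter, and for SI mappings we have characterized exponential stability at each load. We have not determined the optimal power of $k$ in (\ref{eq.lambda}); our results place it between one and seven.

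\appendices
\section{Known Results}

\begin{fact}[Markov's inequality \cite{borwein}]\label{f.markov}
If $P$ is a real polynomial of degree at most $k$, then $\max_{[0,\tau]}|P'|\le(2k^2/\tau)\max_{[0,\tau]}|P|$.
\end{fact}

\begin{fact}[\cite{evans}]\label{f.area}
A Lipschitz mapping $\Psi\colon\R^k\to\R^k$ is differentiable almost everywhere, and it sends null sets to null sets. If it is injective, then $|\Psi(E)|=\int_E|\det\Psi'|$ for every measurable $E$.
\end{fact}

\begin{fact}[\cite{stein}]\label{f.ss}
There is an absolute constant $C_0$ such that, for every norm on $\R^k$, every integrable $g\ge0$, and every $m>0$,
\[
\Big|\Big\{b\ \Big|\ \sup_{\ell>0}\avg_{B(b,\ell)}g>m\Big\}\Big|\le\frac{C_0\,k\ln(2k)}{m}\int g.
\]
\end{fact}

\begin{fact}[\cite{baillon,csv}]\label{f.km}
Let $H$ be a nonexpansive self-mapping of a bounded convex subset $Q$ of a normed space. If $y_0\in Q$ and $y_{n+1}=(y_n+H(y_n))/2$, then $\|y_n-H(y_n)\|\le2\operatorname{diam}(Q)/\sqrt{\pi n}$ for all $n\ge1$.
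\end{fact}

\end{document}
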